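\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[lined,boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\fh}{\hat{\mathbf{f}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
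\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Optimal Safe Screening For Sparse Support Vector Machine In Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{The Primal Form of Sparse SVM}
Let $\mathbf{X}\in\R^{m\times n}$ have $n$ samples as its columns and $m$ features $\mathbf{f}_1,\ldots,\mathbf{f}_m$ as its rows. Let $\by\in\{-1,+1\}^n$ be the labels, with both classes present. Put $\mathbf{Y}=\mathrm{diag}(\by)$ and $\fh_j=\mathbf{Y}\mathbf{f}_j$, so that $\bA=\mathbf{XY}$ has rows $\fh_j^\top$. For a primal point $(\bw,b)$, define the margins $\bz$, the residual $\bp$ and the clipped margins $\be$ by
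\begin{equation}
\bz=\bA^\top\bw+b\by,\qquad \bp=(\one-\bz)_+,\qquad \be=\one-\bp=\min(\bz,\one).
\end{equation}
The L1-regularized L2-loss support vector machine (SVM) with parameter $\lambda>0$ is the problem
\begin{equation}
\min_{\bw,b}~P(\bw,b)=\frac12\|\bp\|^2+\lambda\|\bw\|_1,\label{eq:primal}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. A minimizer exists, but it need not be unique.

Safe screening~\cite{elghaoui} removes features whose optimal weights can be proved to be zero. Zhao and Liu~\cite{zhaoliu} (see also~\cite{zlc}) screen Eq.~(\ref{eq:primal}) in $O(mn)$ operations, starting from an exact solution for a larger $\lambda$. Later work encloses the dual solution in the Gap Safe sphere~\cite{fercoq,ndiaye}, the Dynamic Sasvi or H\"older dome~\cite{yamada,holder}, or the RYU ball~\cite{ryu}. Each of these rules decides on a feature from the feature itself and from primal and dual points computed earlier.

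This paper determines the best rule of that kind. The rule accepts any fixed number of exact or inexact points and has three properties.
\begin{itemize}
\item It discards every feature that the rules above discard from the same points. On some data sets it discards all inactive features while they discard none (Theorems~\ref{th:contain} and~\ref{th:example}).
\item Its upper bound is exact. Whenever the bound exceeds the threshold, some data set that looks the same to the rule needs the feature in every optimal solution (Theorem~\ref{th:main}). In the setting of~\cite{zhaoliu}, this requires only $n\ge3$ and two zero weights in the previous solution.
\item It can be evaluated exactly in linear time per feature. With one primal point the total cost is $O(mn)$, as in~\cite{zhaoliu} (Theorem~\ref{th:time}).
\end{itemize}

\section{The Dual Form of Sparse SVM}
We use the dual in the scaling of~\cite{zhaoliu}. Its feasible set and its unique solution are
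\begin{equation}
\bF=\left\{\bt\ge\zero:~\by^\top\bt=0,~\|\bA\bt\|_\infty\le1\right\},\qquad
\bt^\star=\arg\min_{\bt\in\bF}\left\|\bt-\frac{\one}{\lambda}\right\|^2.\label{eq:dual}
\end{equation}
The duality gap between a primal point $(\bw,b)$ and a point $\bu\in\bF$ is
\begin{equation}
G=P(\bw,b)-\lambda\one^\top\bu+\frac{\lambda^2}{2}\|\bu\|^2
=\frac12\|\lambda\bu-\bp\|^2+\lambda\left(\|\bw\|_1-\be^\top\bu\right).\label{eq:gap}
\end{equation}

\section{The Link between Primal and Dual Solutions}
The subdifferential of $P$ at $(\bw,b)$ contains zero if and only if $\bt=\bp/\lambda$ satisfies $\by^\top\bt=0$ and $\bA\bt\in\partial\|\bw\|_1$. Hence $(\bw,b)$ is optimal if and only if
\begin{equation}
\bt=\bp/\lambda\in\bF\qquad\mbox{and}\qquad\bw^\top\bA\bt=\|\bw\|_1.\label{eq:kkt}
\end{equation}
Every primal point has $\be\le\bz$ and $\be^\top\bp=\bz^\top\bp$. So Eq.~(\ref{eq:kkt}) gives, for all $\bu\in\bF$,
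$$\be^\top\bu\le\bz^\top\bu=\bw^\top\bA\bu\le\|\bw\|_1=\bz^\top\bt=\be^\top\bt.$$
Since $\be=\one-\lambda\bt$, this is the variational inequality that characterizes the projection in Eq.~(\ref{eq:dual}). We collect these standard facts.

\begin{proposition}\label{prop:kkt}
Every optimal $(\bw,b)$ has residual $\lambda\bt^\star$, and has $w_j=0$ whenever $|\fh_j^\top\bt^\star|<1$. Moreover,
\begin{equation}
\left(\bt^\star-\bu\right)^\top\left(\bt^\star-\frac{\one}{\lambda}\right)\le0\qquad\mbox{for all }\bu\in\bF.\label{eq:vi}
\end{equation}
\end{proposition}

\section{The Information Given to a Screening Rule}
A procedure with unrestricted use of $\bA$ could simply solve Eq.~(\ref{eq:primal}). A claim of optimality must therefore say what a rule is given. A \emph{record} consists of $\by$, $\lambda$, and
\begin{itemize}
\item $k\ge1$ primal points $(\bw_t,b_t)$, together with their margins $\bz_t$;
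\item $q\ge1$ dual points $\bu_l\in\bF$.
\end{itemize}
These vectors form the columns of $\bW\in\R^{m\times k}$, $\bZ\in\R^{n\times k}$ and $\bU\in\R^{n\times q}$. They may be solutions for other values of $\lambda$, or iterates of any solver. A whole feature $\fh_i$ can be recorded as the margin vector of $(\bdel_i,0)$, where $\bdel_i$ is the $i$th unit vector. Tests that cut a ball with the half-spaces of a few chosen features~\cite{xiang} thus use a record too.

A matrix $\At\in\R^{m\times n}$ is \emph{consistent} with the record if it could have produced it:
\begin{equation}
\At^\top\bW=\bA^\top\bW\qquad\mbox{and}\qquad\|\At\bu_l\|_\infty\le1,\quad l=1,\ldots,q.
\end{equation}
We write $\bt^\star(\At)$ for its dual solution, and $\mathcal{A}_j$ for the set of consistent matrices whose $j$th row is $\fh_j^\top$.

A \emph{feature-wise rule} keeps or discards feature $j$ as an arbitrary function of the record, $j$ and $\fh_j$. It gives the same answer on all of $\mathcal{A}_j$. It need not use a safe region (compare~\cite{regionfree}), and its running time is unrestricted. We call it \emph{safe} if, on every data set, each discarded feature has zero weight in at least one optimal solution. This weak requirement only strengthens the lower bound below. Our own rule guarantees zero weight in all optimal solutions.

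The setting of~\cite{zhaoliu} is the \emph{sequential record}. It has $k=q=1$, a point $(\bw,b)$ that is optimal for some $\lambda_1>\lambda$, and $\bu=\bp/\lambda_1$. By Eq.~(\ref{eq:kkt}), this pair is optimal at $\lambda_1$ for every consistent matrix.

\section{Screening Rule Based on the Record}

\subsection{Constructing The Convex Sets $\bK$ and $\bK_j$}
Each recorded dual point gives a ball through Eq.~(\ref{eq:vi}), as in~\cite{zhaoliu,sasvi}. Keeping the sign constraint of the dual, we put
\begin{equation}
\bB=\left\{\bt\ge\zero:~\by^\top\bt=0,~\left(\bt-\bu_l\right)^\top\left(\bt-\frac{\one}{\lambda}\right)\le0,~l=1,\ldots,q\right\}.
\end{equation}
The recorded primal points enter through the identity
\begin{equation}
\bZ^\top\bt=\bW^\top\bA\bt\qquad\mbox{whenever }\by^\top\bt=0.\label{eq:adjoint}
\end{equation}
A rule does not know the vector $\bA\bt$, so we replace it by an unknown $\bg$:
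\begin{equation}
\bK=\left\{\bt\in\bB:~\bZ^\top\bt=\bW^\top\bg~\mbox{ for some }\bg\in[-1,1]^m\right\}.\label{eq:K}
\end{equation}
The support function of $\bW^\top[-1,1]^m$ is $\bxi\mapsto\|\bW\bxi\|_1$. The condition in Eq.~(\ref{eq:K}) therefore says that $(\bZ\bxi)^\top\bt\le\|\bW\bxi\|_1$ for all $\bxi\in\R^k$. These are the cutting half-spaces of~\cite{yamada,holder}, imposed for the whole span of the recorded weights.

When feature $j$ is tested, the $j$th entry of $\bA\bt$ is known. We insert its value and drop its bound:
\begin{equation}
\bK_j=\left\{\bt\in\bB:~\begin{array}{l}\bZ^\top\bt=\bW^\top\bg~\mbox{ for some $\bg$ with}\\ g_j=\fh_j^\top\bt~\mbox{ and }~|g_i|\le1~\mbox{ for }i\ne j\end{array}\right\}.\label{eq:Kj}
\end{equation}
In either definition we call $\bg$ a \emph{witness} for $\bt$. Both sets are compact and convex, and both contain $\bt^\star$, with witness $\bA\bt^\star$. If row $j$ of $\bW$ is zero, then $\bK_j=\bK$. Our rule is
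\begin{equation}
\mbox{discard feature $j$ if}\qquad h_j=\max_{\bt\in\bK_j}\left|\fh_j^\top\bt\right|<1.\label{eq:rule}
\end{equation}
A point of $\bK_j$ with $|\fh_j^\top\bt|\le1$ belongs to $\bK$. If $h_j\ge1$, then $\bK_j$ contains a point with $|\fh_j^\top\bt|=1$, because it is convex and contains $\bt^\star$. Consequently,
\begin{equation}
\left|\fh_j^\top\bt^\star\right|\le\min\{h_j,1\}\le\max_{\bt\in\bK}\left|\fh_j^\top\bt\right|.\label{eq:chain}
\end{equation}

\subsection{Comparing $\bK$ with Earlier Regions}
Fix one recorded primal point $(\bw,b)$ and one recorded dual point $\bu$, with gap $G$. Let $\bB_{\bu}$ be the ball $(\bt-\bu)^\top(\bt-\one/\lambda)\le0$, and put
$$\bc=\frac12\left(\bu+\frac{\bp}{\lambda}\right),\qquad\rho^2=\frac{G}{\lambda^2}-\frac14\left\|\bu-\frac{\bp}{\lambda}\right\|^2.$$
In our scaling, the regions of~\cite{fercoq,ndiaye}, \cite{ryu}, \cite{yamada,holder} and~\cite{zhaoliu} are, in this order,
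\begin{eqnarray*}
\bR_{\rm gap}&=&\{\bt:~\|\bt-\bu\|\le\sqrt{2G}/\lambda\},\\
\bR_{\rm RYU}&=&\{\bt:~\|\bt-\bc\|\le\rho\},\\
\bR_{\rm dome}&=&\{\bt\in\bB_{\bu}:~\bz^\top\bt\le\|\bw\|_1,~\be^\top\bt\le\|\bw\|_1\},\\
\bR_{\rm ZL}&=&\{\bt\in\bB_{\bu}:~(\bu-\one/\lambda_1)^\top(\bt-\bu)\ge0,~\by^\top\bt=0\}.
\end{eqnarray*}
The dome was stated for least squares. Its half-space can be carried over to the SVM with either $\bz$ or $\be$, and we grant it both. The region $\bR_{\rm ZL}$ is defined only for the sequential record.\footnote{We take its half-space as it comes from the variational inequality. After a change of variables, \cite{zhaoliu} prints it with the opposite sign.} Let $\bR$ be the intersection of those of the four regions that are defined.

Expanding the square and using Eq.~(\ref{eq:gap}) and $\bz-\be=(\bz-\one)_+$, we obtain for every $\bt$
\begin{equation}
\|\bt-\bc\|^2+\frac{(\bz-\one)_+^\top\bt}{\lambda}-\rho^2
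=(\bt-\bu)^\top\left(\bt-\frac{\one}{\lambda}\right)+\frac{\bz^\top\bt-\|\bw\|_1}{\lambda}.\label{eq:identity}
\end{equation}

\begin{theorem}\label{th:contain}
We have $\bK\subseteq\bR$, so the rule~(\ref{eq:rule}) discards every feature with $\max_{\bR}|\fh_j^\top\bt|<1$. Moreover, every $\bt\in\bK$ satisfies
\begin{equation}
\|\bt-\bc\|^2+\frac1\lambda\sum_{i=1}^n(z_i-1)_+|\theta_i|\le\rho^2.\label{eq:mixed}
\end{equation}
\end{theorem}
\begin{proof}
Let $\bt\in\bK$. Then $\bt\in\bB_{\bu}$ and $\be^\top\bt\le\bz^\top\bt\le\|\bw\|_1$, so $\bt\in\bR_{\rm dome}$. The right side of Eq.~(\ref{eq:identity}) is then nonpositive. Since $\bt\ge\zero$, this gives Eq.~(\ref{eq:mixed}) and $\bt\in\bR_{\rm RYU}$. Next,
$$\|\bt-\bu\|^2\le2\rho^2+2\|\bc-\bu\|^2=2G/\lambda^2.$$
Finally, the sequential record has $\bu-\one/\lambda_1=-\be/\lambda_1$ and $\be^\top\bu=\|\bw\|_1$, so the half-space of $\bR_{\rm ZL}$ is $\be^\top\bt\le\|\bw\|_1$. The claim about the rule follows from Eq.~(\ref{eq:chain}).
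\end{proof}

Eq.~(\ref{eq:mixed}) controls the well-classified samples in a weighted $L_1$ norm. To use this, let $S$ be any index set containing all $i$ with $z_i\le1$ or $u_i>0$. Let $\fh_{j,S}$ be the restriction of $\fh_j$ to $S$, and put
$$\kappa_j=\max_{i\notin S}\frac{|\hat f_{j,i}|}{z_i-1},$$
with $\kappa_j=0$ if $S$ contains every index. The center $\bc$ vanishes outside $S$. We apply the Cauchy--Schwarz inequality on $S$ and the $L_1$ term of Eq.~(\ref{eq:mixed}) outside $S$, which yields a bound in closed form.

\begin{corollary}\label{cor:closed}
Every $\bt\in\bK$ satisfies $|\fh_j^\top(\bt-\bc)|\le\rho\|\fh_{j,S}\|+\lambda\rho^2\kappa_j$. In particular, $h_j<1$ whenever
\begin{equation}
|\fh_j^\top\bc|+\rho\|\fh_{j,S}\|+\lambda\rho^2\kappa_j<1.\label{eq:closed}
\end{equation}
\end{corollary}

The samples outside $S$ contribute only at second order in $\rho$, and their number does not appear. Since $\bt^\star\in\bK$ and $\rho^2\le G/\lambda^2$, feature $j$ is discarded as soon as
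$$\frac{2}{\lambda}\left(\sqrt{G}\,\|\fh_{j,S}\|+G\kappa_j\right)<1-|\fh_j^\top\bt^\star|.$$
The corresponding guarantee for safe balls~\cite{complexity} involves the full norm $\|\fh_j\|$.

The earlier regions do pay for all samples at first order. Consider the sequential record and put $\gamma=\lambda_1/\lambda$, so that $\rho=(\gamma-1)\|\bu\|/2$. Let $\Pi$ be the orthogonal projection onto $\{\by,\bz,\be\}^\perp$. Take $\bt=\bu+\bd$ with
\begin{equation}
\Pi\bd=\bd,\qquad\|\bd\|^2\le(\gamma-1)\bu^\top\bd.\label{eq:disc}
\end{equation}
Then $\by^\top\bt=0$ and $\bz^\top\bt=\be^\top\bt=\|\bw\|_1$. Since $\one/\lambda=\gamma\bu+\be/\lambda$, we also have
$$(\bt-\bu)^\top(\bt-\one/\lambda)=\|\bd\|^2-(\gamma-1)\bu^\top\bd\le0.$$
So $\bt\in\bR_{\rm dome}\cap\bR_{\rm ZL}$. As $(\bz-\one)_+^\top\bt=0$, Eq.~(\ref{eq:identity}) gives $\bt\in\bR_{\rm RYU}\subseteq\bR_{\rm gap}$. Eq.~(\ref{eq:disc}) describes a ball of radius $(\gamma-1)\|\Pi\bu\|/2$ in the range of $\Pi$. On every data set, therefore,
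\begin{equation}
\max_{\bt\in\bR}\left|\fh_j^\top\bt\right|\ge\frac{\gamma-1}{2}\,\|\Pi\bu\|\,\|\Pi\fh_j\|.\label{eq:lower}
\end{equation}

\begin{theorem}\label{th:example}
Let $m\ge2$ and $n=N+4$, where $N$ is a positive multiple of $4$. There is a data set with entries in $[-4,4]$, and a sequential record at $\lambda_1=1$, such that for all $0<\lambda<1$ and all $j\ge2$,
$$h_j\le\frac14,\qquad\max_{\bt\in\bR}\left|\fh_j^\top\bt\right|\ge\left(\frac1\lambda-1\right)\sqrt{\frac N2}.$$
Thus the rule~(\ref{eq:rule}) discards these $m-1$ features for every $\lambda<1$. The four earlier regions, even when intersected, discard none of them once $\lambda\le(1+\sqrt{2/N})^{-1}$.
\end{theorem}
\begin{proof}
Let the labels alternate and let $\fh_1=(0,0,1,1,4,\ldots,4)^\top$. For $j\ge2$, let $\fh_j$ vanish on the first four samples and have entries $\pm1$ on the others, with zero sum in each class. The point $(\bw,b)=(\bdel_1/2,0)$ has
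$$\bz=(0,0,\tfrac12,\tfrac12,2,\ldots,2)^\top,\qquad\bu=\bp=(1,1,\tfrac12,\tfrac12,0,\ldots,0)^\top,$$
and it satisfies Eq.~(\ref{eq:kkt}) at $\lambda_1=1$. For $j\ge2$ and $\bt\in\bK_j=\bK$,
$$|\fh_j^\top\bt|\le\sum_{i>4}\theta_i\le\tfrac12\bz^\top\bt\le\tfrac14.$$
Both $\fh_j$ and $(1,1,0,\ldots,0)^\top$ are orthogonal to $\by$, $\bz$ and $\be$. Hence $\|\Pi\fh_j\|=\sqrt N$ and $\|\Pi\bu\|\ge\sqrt2$. Now apply Eq.~(\ref{eq:lower}).
\end{proof}

\subsection{Regular Dual Points}
The proof of optimality needs one property of the dual points. Call a recorded $\bu$ \emph{regular} if there is an open set $\bO\supseteq\bK$ such that
\begin{equation}
\bu^\top(\one-\lambda\bt)\ge0\qquad\mbox{for all }\bt\in\bO\cap\bB.\label{eq:regular}
\end{equation}
Strict inequality on $\bK$ is enough for this. Call a primal point \emph{calibrated} if
\begin{equation}
\by^\top\bp=0\qquad\mbox{and}\qquad\bz^\top\bp\ge\lambda\|\bw\|_1.\label{eq:calibrated}
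\end{equation}
A solution for any $\lambda_1\ge\lambda$ is calibrated, because it has $\bz^\top\bp=\lambda_1\|\bw\|_1$. An arbitrary iterate becomes calibrated when it is replaced by a minimizer of $P(t\bw,b)$ over $t\ge0$ and $b\in\R$. Indeed, the optimality conditions of this two-variable problem give Eq.~(\ref{eq:calibrated}) with equality. The replacement cannot increase $P$. Given the margins, the minimizer is found in $O(n)$ operations by Proposition~\ref{prop:prune} below.

The usual dual point is a rescaled residual~\cite{elghaoui,ndiaye}. After calibration it is always regular.

\begin{proposition}\label{prop:regular}
Let $(\bw,b)$ and $\bu$ belong to the record. Then $\bu$ is regular in each of the following cases.
\begin{itemize}
\item[(a)] The point $(\bw,b)$ is calibrated and $\bu=\bp/\lambda'$ with $\lambda'\ge\max\{\lambda,\|\bA\bp\|_\infty\}$. This includes the sequential record.
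\item[(b)] The gap $G$ of the pair satisfies $\sqrt{2G}\,\|\bu\|<\bu^\top(\one-\lambda\bu)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $\omega=\lambda/\lambda'\in(0,1]$, $\bt\in\bB$ and $\bd=\lambda\bt-\bp$. The ball constraint reads $(\bd+(1-\omega)\bp)^\top(\one-\lambda\bt)\ge0$. Since $\one-\lambda\bt=\be-\bd$, it follows that
\begin{equation}
(1-\omega)\,\bp^\top(\one-\lambda\bt)\ge\|\bd\|^2-\be^\top\bd.\label{eq:reg1}
\end{equation}
Suppose that $\bw\ne\zero$ and $\bt\in\bK$. Then
$$\be^\top\bd\le\lambda\bz^\top\bt-\bz^\top\bp\le\lambda\|\bw\|_1-\bz^\top\bp\le0.$$
If $\bd\ne\zero$, Eq.~(\ref{eq:reg1}) forces $\bp^\top(\one-\lambda\bt)>0$. If $\bd=\zero$, then $\bp^\top(\one-\lambda\bt)=\bz^\top\bp\ge\lambda\|\bw\|_1>0$. So the inequality in Eq.~(\ref{eq:regular}) is strict on $\bK$.

Suppose that $\bw=\zero$. Both classes are present, so $\by^\top\bp=0$ forces $|b|<1$ and $\be=b\by$. Then $\be^\top\bd=0$ on all of $\bB$, and $\be^\top\bp=0$. The same two cases give $\bp^\top(\one-\lambda\bt)\ge0$ on $\bB$, and we take $\bO=\R^n$.

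(b) Since $\bK\subseteq\bR_{\rm gap}$, every $\bt\in\bK$ has $\bu^\top(\one-\lambda\bt)\ge\bu^\top(\one-\lambda\bu)-\sqrt{2G}\,\|\bu\|>0$.
\end{proof}

As $G\to0$, the right side in (b) tends to the $L_1$ norm of the optimal weights. If these are not zero, every sufficiently accurate pair is covered, however it was computed.

\subsection{Constructing a Data Set with a Given Dual Solution}
Throughout this subsection we assume:
\begin{itemize}
\item[(H)] all $\bu_l$ are regular, $q\le n-2$, and $\bW$ has at least two zero rows.
\end{itemize}
Let $\bO\supseteq\bK$ be an open set for which Eq.~(\ref{eq:regular}) holds for all $\bu_l$. Call $\bt\in\bB$ \emph{generic} if its entries are all positive, it is not in the column space of $\bU$, and
\begin{equation}
0\le\bu_l^\top(\one-\lambda\bt)<\bt^\top(\one-\lambda\bt),\qquad l=1,\ldots,q.\label{eq:generic}
\end{equation}
The strict inequality says that $\bt$ is interior to the $l$th ball.

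\begin{proposition}\label{prop:dense}
Let $\bM$ be $\bK$ or $\bK_j$. If $\bar\bt\in\bO$ lies strictly between two distinct points of $\bM$, then $\bar\bt$ is a limit of generic points of $\bM$.
\end{proposition}
\begin{proof}
Balls are strictly convex, so $\bar\bt$ is interior to all $q$ balls. The set $\bF$ contains all sufficiently small positive vectors orthogonal to $\by$. These form a nonempty open subset of a space of dimension $n-1>q$. Hence some positive $\bv\in\bF$ lies outside the column space of $\bU$.

With the witness $\bA\bv$, the point $\bv$ satisfies all constraints of $\bM$ except possibly the balls. So for small $\epsilon>0$, the point $(1-\epsilon)\bar\bt+\epsilon\bv$ is positive, lies in $\bM\cap\bO$, and is interior to the balls. It therefore satisfies Eq.~(\ref{eq:generic}). It lies in the column space of $\bU$ for at most one $\epsilon$, since otherwise $\bv$ would lie there too.
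\end{proof}

We now change the data in a way that the record cannot detect. The argument is in the spirit of resisting oracles~\cite{nemirovski} and of interpolation theorems for convex functions~\cite{taylor}.

\begin{proposition}\label{prop:realize}
Let $\bt$ be generic, let $\bg$ satisfy $\bW^\top\bg=\bZ^\top\bt$, and let row $i_0$ of $\bW$ be zero. There is a consistent $\At$ such that:
\begin{itemize}
\item[(a)] $(\At\bt)_{i_0}=1$, and $(\At\bt)_i=g_i$ for $i\ne i_0$;
\item[(b)] each row $i\ne i_0$ with $g_i=\fh_i^\top\bt$ is the same in $\At$ as in $\bA$;
\item[(c)] for some $r>0$, the primal point $(r\bdel_{i_0},0)$ has residual $\lambda\bt$ under $\At$.
\end{itemize}
In particular, if $\bg\in[-1,1]^m$, then $\bt^\star(\At)=\bt$.
\end{proposition}
\begin{proof}
As $\bt$ is outside the column space of $\bU$, there is a vector $\bv$ with $\bU^\top\bv=\zero$ and $\bt^\top\bv=1$. Put
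$$\bA'=\bA+(\bg-\bA\bt)\bv^\top.$$
Then $\bA'\bU=\bA\bU$ and $\bA'\bt=\bg$. Eq.~(\ref{eq:adjoint}) gives $\bW^\top(\bg-\bA\bt)=\zero$, so $\bW^\top\bA'=\bW^\top\bA$. Thus $\bA'$ is consistent.

Let $r=\bt^\top(\one-\lambda\bt)$, which is positive by Eq.~(\ref{eq:generic}), and let $\ba=(\one-\lambda\bt)/r$. Obtain $\At$ from $\bA'$ by replacing row $i_0$ with $\ba^\top$. The recorded margins do not change, because row $i_0$ of $\bW$ is zero. Eq.~(\ref{eq:generic}) gives $0\le\ba^\top\bu_l<1$ for all $l$. So $\At$ is consistent.

Since $\ba^\top\bt=1$, (a) holds, and (b) is clear from the definition of $\bA'$. The margins of $(r\bdel_{i_0},0)$ are $r\ba=\one-\lambda\bt$, which gives (c). If $\bg\in[-1,1]^m$, then (a) and (c) verify Eq.~(\ref{eq:kkt}) for $\At$.
\end{proof}

\begin{theorem}\label{th:exact}
Under (H), $\bK$ is the closure of $\{\bt^\star(\At):\At\mbox{ consistent}\}$. Hence every closed safe region that is determined by the record contains $\bK$.
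\end{theorem}
\begin{proof}
The set $\bK$ is closed and depends only on the record, so it contains this closure. If $\bK=\{\bt^\star\}$, there is nothing more to prove. Otherwise every point of $\bK$ is a limit of points lying strictly between two points of $\bK$, and all of these lie in $\bO$. By Proposition~\ref{prop:dense}, generic points are dense in $\bK$. By Proposition~\ref{prop:realize}, each of them is the dual solution of a consistent matrix.
\end{proof}

Generic points have only positive entries, so the proof also gives the following.

\begin{corollary}
Under (H), unless $\bK$ is a single point, there is a consistent data set in which every sample has a positive optimal residual.
\end{corollary}

Simultaneous screening~\cite{shibagaki} shortens the feature vectors by first certifying that some samples have zero dual weight, using a strongly convex penalty. The corollary shows that for Eq.~(\ref{eq:primal}) the record permits no such certificate. Corollary~\ref{cor:closed} shortens the feature vectors without one.

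\subsection{The Case: $h_j\le1$}
Delete feature $j$ from Eq.~(\ref{eq:primal}), and let $\bt'$ be the dual solution of the reduced problem. The points $\bu_l$ remain feasible, so $\bt'\in\bB$ by Eq.~(\ref{eq:vi}). The witness $\bA\bt'$ then shows that $\bt'\in\bK_j$, and hence $|\fh_j^\top\bt'|\le1$. By Eq.~(\ref{eq:kkt}), any solution of the reduced problem, extended by $w_j=0$, solves the full problem. If $h_j<1$, then $|\fh_j^\top\bt^\star|<1$, and $w_j=0$ in every optimal solution.

Now assume (H), and fix a zero row $i_0\ne j$ of $\bW$. Since $h_j\le1$, every witness for a point of $\bK_j$ lies in $[-1,1]^m$, and $\bK_j\subseteq\bK\subseteq\bO$. As in the proof of Theorem~\ref{th:exact}, either $\bK_j=\{\bt^\star\}$ or generic points are dense in $\bK_j$. Each such point equals $\bt^\star(\At)$ for a matrix given by Proposition~\ref{prop:realize}, and $\At\in\mathcal{A}_j$ by part (b) of that proposition. Conversely, $\bt^\star(\At)\in\bK_j$ for all $\At\in\mathcal{A}_j$. So the supremum of $|\fh_j^\top\bt^\star(\At)|$ over $\mathcal{A}_j$ is $h_j$.

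\subsection{The Case: $h_j>1$}
Assume (H), and choose $\bt'\in\bK_j$ with $|\fh_j^\top\bt'|>1$. Let $\bt''$ be the last point with $|\fh_j^\top\bt|\le1$ on the segment from $\bt^\star$ to $\bt'$. Then $\bt''\in\bK\subseteq\bO$. A point of the segment slightly beyond $\bt''$ is still in $\bO$, lies strictly between $\bt''$ and $\bt'$, and has $|\fh_j^\top\bt|>1$. By Proposition~\ref{prop:dense}, there is a generic $\bt\in\bK_j$ with
\begin{equation}
|\fh_j^\top\bt|>1.\label{eq:violate}
\end{equation}

Apply Proposition~\ref{prop:realize} to $\bt$, its witness, and a zero row $i_0\ne j$. By (b), the resulting matrix $\At$ lies in $\mathcal{A}_j$. By (a), (c) and Eq.~(\ref{eq:kkt}), $\bt$ is the dual solution for $\At$ with row $j$ deleted.

Suppose that the full problem for $\At$ had an optimal solution with $w_j=0$. That solution would also solve the reduced problem, so its residual would be $\lambda\bt$ by Proposition~\ref{prop:kkt}. Eq.~(\ref{eq:kkt}) for the full problem would then give $|\fh_j^\top\bt|\le1$, contrary to Eq.~(\ref{eq:violate}). Hence every optimal solution for $\At$ has $w_j\ne0$, and $|\fh_j^\top\bt^\star(\At)|=1$.

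The two cases together prove the main result.

\begin{theorem}\label{th:main}
For every record and every feature $j$:
\begin{itemize}
\item[(a)] if $h_j<1$, then $w_j=0$ in every optimal solution of Eq.~(\ref{eq:primal});
\item[(b)] if $h_j=1$, then $w_j=0$ in some optimal solution.
\end{itemize}
If the record satisfies (H), then also:
\begin{itemize}
\item[(c)] if $h_j>1$, there is an $\At\in\mathcal{A}_j$ for which $w_j\ne0$ in every optimal solution, so no safe feature-wise rule discards feature $j$;
\item[(d)] the upper bound is exact:
$$\sup_{\At\in\mathcal{A}_j}\left|\fh_j^\top\bt^\star(\At)\right|=\min\{h_j,1\}.$$
\end{itemize}
\end{theorem}

\begin{corollary}
All four statements hold for the sequential record whenever $n\ge3$ and the solution at $\lambda_1$ has at least two zero weights. They also hold for any collection of calibrated iterates and their rescaled residuals, provided that $q\le n-2$ and two features have zero weight in all the iterates.
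\end{corollary}
\begin{proof}
Proposition~\ref{prop:regular}(a) gives (H).
\end{proof}

A feature with $h_j=1$ can be removed on its own, but several such features cannot always be removed together. For example, if $\fh_1=\fh_2$ and $\bw=\bdel_1+\bdel_2$ is recorded, then $h_1,h_2\le1$ even when the model needs one of the two copies. This is why Eq.~(\ref{eq:rule}) uses a strict inequality.

\subsection{Evaluating the Test in Linear Time}
The set $\bK_j$ involves $n$ sign constraints, so the enumeration of active constraints used in~\cite{zhaoliu} would have exponentially many cases. We instead reduce the test to a problem in $k+q+2$ variables. Assumption (H) is not needed here.

For $\sigma\in\{-1,+1\}$, consider
\begin{eqnarray}
&\displaystyle V_\sigma=\min_{\bt,\bg}~\max_{1\le l\le q}~\frac12\left(\bt-\bu_l\right)^\top\left(\bt-\frac{\one}{\lambda}\right)\label{eq:V}\\
s.t.&\bZ^\top\bt=\bW^\top\bg,\quad\fh_j^\top\bt=\sigma,\quad\by^\top\bt=0,\nonumber\\
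&\bt\ge\zero,\quad\bg\in[-1,1]^m,\quad g_j=\sigma,\nonumber
\end{eqnarray}
with $V_\sigma=+\infty$ if the constraints are infeasible. Otherwise the minimum is attained. The set $\bK_j$ meets the hyperplane $\fh_j^\top\bt=\sigma$ exactly when $V_\sigma\le0$. Hence $h_j<1$ if and only if $V_{-1}>0$ and $V_{+1}>0$.

Give the $q$ quadratics weights $\bet\ge\zero$ with $\sum_l\eta_l=1$, and give the three equations in the first line of constraints multipliers $\bxi\in\R^k$, $\tau$ and $\beta$. Let $\Delta$ be the set of all such $\bmu=(\bet,\bxi,\tau,\beta)$. The Lagrangian is
$$\frac12(\bt-\bU\bet)^\top\left(\bt-\frac{\one}{\lambda}\right)+\bxi^\top(\bZ^\top\bt-\bW^\top\bg)+\tau(\fh_j^\top\bt-\sigma)+\beta\by^\top\bt.$$
It separates over the coordinates of $\bt$ and $\bg$. Its minimum subject to the second line of constraints is $-\psi_\sigma(\bmu)$, where
\begin{eqnarray}
\psi_\sigma(\bmu)&=&\frac12\left\|\left(\frac{\bU\bet}{2}+\frac{\one}{2\lambda}-\bZ\bxi-\tau\fh_j-\beta\by\right)_+\right\|^2\nonumber\\
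&&+\sum_{i\ne j}\left|(\bW\bxi)_i\right|+\sigma\left((\bW\bxi)_j+\tau\right)-\frac{\one^\top\bU\bet}{2\lambda}.\label{eq:psi}
\end{eqnarray}

We claim that $V_\sigma=-\inf_\Delta\psi_\sigma$. The objective in Eq.~(\ref{eq:V}) is $\frac12\|\bt\|^2$ plus a maximum of affine functions. With an epigraph variable, the problem is a convex quadratic program with linear constraints, so strong duality holds whenever it is feasible. If it is infeasible, consider the values of $(\bZ^\top\bt-\bW^\top\bg,~\fh_j^\top\bt-\sigma,~\by^\top\bt)$ allowed by the second line of constraints. They form a polyhedron that misses the origin. Taking for $(\bxi,\tau,\beta)$ large multiples of a strictly separating vector sends $\psi_\sigma$ to $-\infty$. This proves the claim, and so
\begin{equation}
h_j<1\quad\Longleftrightarrow\quad\inf_\Delta\psi_{-1}<0~\mbox{ and }~\inf_\Delta\psi_{+1}<0.\label{eq:test}
\end{equation}

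We minimize $\psi_\sigma$ by multidimensional prune-and-search. This method was applied to separable quadratic programs by Megiddo and Tamir~\cite{megiddo}, and the next proposition is a version of their result. We include a proof that covers absolute values and unbounded problems. Costs are counted in arithmetic operations and comparisons.

The proof uses the cutting theorem~\cite{chazelle}. For fixed $d$ and any $N$ hyperplanes in $\R^d$, counted with multiplicity, one can partition $\R^d$ in $O(N)$ operations into $O(1)$ possibly unbounded simplices whose interiors each meet at most $N/2$ of the hyperplanes.

\begin{proposition}\label{prop:prune}
Fix $d$ and $s$. Let $\Delta\subseteq\R^d$ be given by at most $s$ linear constraints, and let
$$\psi(\bmu)=Q(\bmu)+\sum_{i=1}^N\phi_i(\ell_i(\bmu)),$$
where $Q$ is a convex polynomial of degree at most two, each $\ell_i$ is affine, and each $\phi_i(x)$ is $\frac12x_+^2$ or $|x|$. In $O(N+1)$ operations one can find a minimizer of $\psi$ on $\Delta$, or report that $\Delta$ is empty or that $\inf_\Delta\psi=-\infty$.
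\end{proposition}
\begin{proof}
We use induction on $d$, for all $s$ at once. The case $d=0$ is trivial. Emptiness of $\Delta$ is checked in constant time, and terms with constant $\ell_i$ are moved into $Q$. If $N\le1$, we split $\Delta$ according to the sign of the remaining $\ell_i$, if any, and solve at most two convex quadratic programs of constant size. Each nonempty one attains its minimum or is unbounded below. It remains to show how to halve $N\ge2$ in $O(N)$ operations.

Apply the cutting theorem to the hyperplanes $\ell_i=0$. Let $H_1,\ldots,H_a$, with $a=O(1)$, be the hyperplanes spanned by the facets of the simplices. Each open cell of their arrangement lies inside one simplex, so it meets at most $N/2$ of the hyperplanes $\ell_i=0$. We select one cell $\Omega$. If $\Delta$ misses $H_1,\ldots,H_a$, we select the cell that contains $\Delta$.

Otherwise we minimize $\psi$ on each $\Delta\cap H_t$ by induction, and stop if one of these problems is unbounded. Let $\bmu_0$ be the best point found. The directional derivative $\bv\mapsto\psi'(\bmu_0;\bv)$ is a linear function plus at most $N$ absolute values of linear functions. By induction, we minimize it over the feasible directions of $\Delta$ at $\bmu_0$ that lie on each facet of $[-1,1]^d$. If no negative value occurs, $\bmu_0$ is optimal and we stop. Otherwise we obtain a feasible descent direction $\bv$. The set
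$$T=\{\bmu\in\Delta:~\psi(\bmu)<\psi(\bmu_0)\}$$
is then nonempty and convex, and it misses every $H_t$. So it lies in a single open cell, which we select as $\Omega$. This is the cell containing $\bmu_0+\epsilon\bv$ for small $\epsilon>0$, and it is found with $O(1)$ sign tests.

For each $\ell_i$ that has no zero in $\Omega$, replace its term by whichever of $0$, $\frac12\ell_i^2$ and $\pm\ell_i$ agrees with it on $\Omega$, and add this to $Q$. The new function $\tilde\psi$ has the stated form with at most $N/2$ terms, and it equals $\psi$ on the closure of $\Omega$. If $\Delta\subseteq\Omega$, the problem is unchanged. In the other case, the convex set $\{\bmu\in\Delta:\tilde\psi(\bmu)<\psi(\bmu_0)\}$ meets the closure of $\Omega$ exactly in $T$. It therefore meets $\Omega$ but not its boundary, and so it equals $T$. In both cases $\psi$ and $\tilde\psi$ have the same infimum and the same minimizers on $\Delta$.

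Repeating this step costs $O(N+N/2+\cdots)=O(N)$ operations.
\end{proof}

Let $m_0$ be the number of nonzero rows of $\bW$. The function $\psi_\sigma$ has the form required by Proposition~\ref{prop:prune}, with $d=k+q+2$ and $N\le n+m_0$. If $k=1$, its absolute values merge into the single term $(\|\bw\|_1-|w_j|)\,|\xi|$, so that $N\le n+1$. Together with Eq.~(\ref{eq:test}), this establishes the following theorem.

\begin{theorem}\label{th:time}
Fix $k$ and $q$. After $O(m+n)$ preprocessing, the test $h_j<1$ can be decided exactly and deterministically in $O(n+m_0)$ operations per feature, and in $O(n)$ operations if $k=1$. All features are thus screened in $O(mn)$ operations whenever $k=1$ or $m_0=O(n)$.
\end{theorem}

\subsection{The Screening Algorithm}
Algorithm~\ref{alg:main} returns the list $\mathbb{L}=\{j:h_j\ge1\}$. It first tries Eq.~(\ref{eq:closed}), whose cost is proportional to the number of nonzero entries of the feature. Only the features that survive go on to the exact test. Any $\bmu\in\Delta$ with $\psi_\sigma(\bmu)<0$ is a certificate for the sign $\sigma$. The exact minimization may therefore be replaced by a few steps of any descent method without loss of safety, provided that a feature is kept unless both certificates are found.

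Two limits of these results should be noted. The constant in Theorem~\ref{th:time} is large and grows quickly with $k+q$, and we make no claim about measured running times. Also, optimality is relative to the record. A procedure that uses facts about the other features which the record does not contain, such as their norms, is not covered by Theorem~\ref{th:main}(c).

\begin{algorithm}[ht]
\LinesNumbered
\SetAlgoLined
\KwIn{$\mathbf{X}$, $\by$, $\lambda$, and the recorded $\bW$, $\bZ$, $\bU$.}
\KwOut{$\mathbb{L}$, the indices of the features to keep.}
$\mathbb{L}=\emptyset$\;
choose a recorded pair $(\bw,b)$, $\bu$ and a set $S\supseteq\{i:z_i\le1\mbox{ or }u_i>0\}$\;
compute $\bc$ and $\rho$\;
\For{$j=1,\ldots,m$}{
  $\fh_j=\mathbf{Y}\mathbf{f}_j$\;
  \If{$|\fh_j^\top\bc|+\rho\|\fh_{j,S}\|+\lambda\rho^2\kappa_j\ge1$}{
    compute $\inf_\Delta\psi_{-1}$ and $\inf_\Delta\psi_{+1}$ by Proposition~\ref{prop:prune}\;
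    \If{one of the two values is nonnegative}{
      $\mathbb{L}=\mathbb{L}\cup\{j\}$\;
    }
  }
}
\Return{$\mathbb{L}$}\;
\caption{Optimal feature-wise screening for the L1-regularized L2-loss SVM.}\label{alg:main}
\end{algorithm}

\end{document}
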